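# Sharp Regret Bounds for Any Number of Arms with Pooled UCB

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm for the stochastic multi-armed bandit problem with rewards in $[0,1]$ and determine its regret, leading constant included, uniformly in the number of arms, the gaps and the horizon. The leading term is the Burnetas–Katehakis sum with $\log T$ replaced by $\log(\Delta_i/\eta)$, where $\eta$ solves a simple equation in the gaps and variances. We prove a lower bound with the same leading term for every algorithm whose guarantee is of the same order. Earlier matching bounds either keep the number of arms fixed or lose a constant factor. Our result covers many arms with small gaps, and it implies the bounds of Clustered UCB and MOSS up to a universal constant.

## 1 Introduction

In the stochastic multi-armed bandit problem a learner pulls one of $K$ arms at each of $T$ timesteps. Arm $i$ returns independent rewards in $[0,1]$ with unknown mean $r_i$. Let $r^*$ be the largest mean, $\Delta_i=r^*-r_i$ the gap of arm $i$, and $N_i$ its total number of pulls. The expected regret is

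$$R_T=\sum_{i}\Delta_i\,\mathbb E[N_i].$$

Our starting point is the paper *Improved Regret Bounds with Clustered UCB* (ClusUCB below), which targets instances with large $K$ and small gaps. Its Theorem 1 charges each well-separated arm $32\log(T\Delta_i^4/16)/\Delta_i+32/\Delta_i^3$, plus further terms for cluster elimination. We ask what the correct charge is. The classical asymptotic theory does not answer this, because it fixes the instance before $T$ grows. When $K$ grows with $T$, its formula can be wrong by any constant factor.

### Related work

The problem goes back to Thompson (1933) and Robbins (1952). For a fixed instance, Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that a consistent algorithm has regret at least $(1-o(1))\sum_i(\Delta_i/D_i)\log T$, where $D_i$ is the divergence defined in Section 2. Lai (1987) treated shrinking gaps in exponential families with $K$ fixed. Ramdas (2026) characterizes the reward classes in which the fixed-instance bound is attainable.

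UCB1 (Auer et al., 2002) has regret of order $\sum_i(\log T)/\Delta_i$. UCB-Improved (Auer and Ortner, 2010) lowers the logarithm to $\log(T\Delta_i^2)$, and MOSS (Audibert and Bubeck, 2009) attains the minimax order $\sqrt{KT}$. Bubeck and Cesa-Bianchi (2012) asked for one algorithm with both advantages, and Lattimore (2015, 2018) supplied such algorithms. The closest work to ours is Lattimore (2018), which treats unit-variance Gaussian rewards. It adjusts the confidence level by an effective number of arms, proves a finite-time upper bound up to a universal constant, and gives a nearly matching lower bound. *We borrow the idea of letting the other arms set the confidence level, and obtain the exact leading constant.*

UCB-V (Audibert et al., 2009) uses empirical variances and pays order $(1+\sigma_i^2/\Delta_i)\log T$ for an arm of variance $\sigma_i^2$. *We show that the sum of these coefficients determines what belongs inside the logarithm.*

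Divergence-based methods attain the fixed-instance constant (Honda and Takemura, 2010, 2015; Cappé et al., 2013). Ménard and Garivier (2017) add minimax optimality for exponential families. KL-UCB-switch (Garivier et al., 2022) does so for all rewards in $[0,1]$, and its refined bound for arm $i$ requires $T\ge K(9/\Delta_i)^{12}$. The finite-time bound of Qin et al. (2025) has a logarithmic factor of the form $\log(TD_i)$, which does not decrease with $K$. *We keep the index of Cappé et al. (2013) and change its confidence level.*

### Contribution

Three obstacles stand in the way of a sharp uniform bound.

- **The confidence level.** Neither $\log(T\Delta_i^2)$ nor $\log(T\Delta_i^2/K)$ is correct in general (Section 5). We set the level from a pooled estimate of the cost of exploring all arms.
- **The deviation inequality.** The usual inequalities for the empirical divergence have a prefactor that grows with the sample size. We prove one without it.
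- **Feedback.** An underestimate of the optimal arm can inflate the pooled cost and lower its index further. We control this through the first timestep at which that index falls below $r^*$.

The results are as follows.

1. Theorem 1 bounds the regret of our algorithm, PoolUCB, by an explicit quantity $\Phi_T$ with coefficient one, plus a remainder that is uniform in $K$, $T$ and the gaps.
2. Theorem 2 is a lower bound on every instance with $r^*<1$. It has the same leading term and, for $r^*$ bounded away from one, a remainder of the same order.
3. Corollary 1 recovers the bounds of ClusUCB and MOSS, and the gap-dependent rate of UCB-Improved, with no parameter to tune.

Section 2 fixes notation, Section 3 gives the algorithm and Section 4 states the results. Section 5 works out two examples and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

The arm set is $A$, with $|A|=K\ge2$, and the horizon $T\ge K$ is known. Arm $i$ has distribution $\nu_i$ on $[0,1]$, mean $r_i$ and variance $\sigma_i^2$. Its $n$-th pull returns $X_{i,n}$, and all these variables are independent. We fix one optimal arm, written $*$, and put $\Delta=\min_{i\ne *}\Delta_i$ and $\gamma=1-r^*$. The optimal arm need not be unique.

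The letter $C$ denotes a universal constant that may change between occurrences. We write $y_+=\max(y,0)$ and

$$\ell(y)=1+(\log y)_+,\qquad f(y)=\ell(y)+7\log\ell(y).$$

For a distribution $\nu$ on $[0,1]$ and $x\in[0,1)$, let

$$D(\nu,x)=\max_{0\le\theta\le1}\ \mathbb E_{X\sim\nu}\log\Big(1+\theta\,\frac{x-X}{1-x}\Big).\tag{1}$$

Honda and Takemura (2010) showed that this is the smallest Kullback–Leibler divergence from $\nu$ to a distribution on $[0,1]$ with mean at least $x$. It is nondecreasing and left-continuous in $x$, and it vanishes when $x$ is at most the mean of $\nu$. For $r^*<1$ we put $D_i=D(\nu_i,r^*)$. For a Bernoulli arm, $D_i$ is the binary divergence $\mathrm{kl}(r_i,r^*)$.

The *critical gap* $\eta>0$ of the instance is defined by

$$T\eta=\sum_{i\in A}v_i,\qquad v_i=1+\frac{\sigma_i^2}{u_i},\qquad u_i=\max(\Delta_i,\Delta)+\eta .\tag{2}$$

The solution exists and is unique, because the left side increases from zero to infinity and the right side is positive and nonincreasing in $\eta$. Define

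$$L_i=1+\log\frac{u_i}{\eta},\qquad L=\frac1{T\eta}\sum_{i\in A}v_iL_i,\qquad A^+=\{i:\Delta_i>\eta\}.$$

Thus $L\ge1$ is a weighted average of the logarithmic factors of the arms. The leading term of our bounds is

$$\Phi_T=\sum_{i\in A^+}\frac{\Delta_i}{D_i}\,\log\frac{\Delta_i}{\eta}.$$

## 3 Pooled UCB algorithm

### Algorithm

Let $n_i$ be the current number of pulls of arm $i$, let $\hat\nu_i$ and $\hat r_i$ be its empirical distribution and mean, and put

$$V_i=\sum_{k\le n_i}(X_{i,k}-\hat r_i)^2,\qquad s_i=1+\sqrt{V_i}.$$

**Algorithm 1: PoolUCB**

1. Pull every arm once and set $q_i:=1$ for all $i\in A$.
2. For $t=K+1,\dots,T$, carry out steps 3 to 6.
3. **Pooling.** For each $i$, set
$$S_i:=s_i+\sum_{j\ne i}q_j,\qquad f_i:=f\Big(\frac{Ts_i}{n_iS_i}\Big).$$
4. **Index.** For each $i$, set $U_i:=\sup\{x\in[0,1):n_iD(\hat\nu_i,x)\le f_i\}$.
5. **Selection.** Let $I$ be the first arm with the largest index, and set $q_I:=\max\{q_I,\ 1+\sqrt{V_I/f_I}\}$.
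6. **Update.** Pull $I$ and update its statistics.

The weight $q_j$ plays the role of $v_j$, the regret paid on arm $j$ per unit of confidence level. So $S_i/T$ stands in for the unknown $\eta$. The ratio $s_i/n_i$ is the width of an empirical Bernstein interval and stands in for $\Delta_i$. The level $f_i$ therefore imitates $\log(\Delta_i/\eta)$. Note that $U_i\ge\hat r_i$ always.

## 4 Main results

**Theorem 1.** *For all $T\ge K\ge2$ and all reward distributions on $[0,1]$, the regret of PoolUCB satisfies*

$$R_T\le C\,T\eta L.\tag{3}$$

*If $r^*<1$, it also satisfies*

$$R_T\le\sum_{i:\Delta_i>\eta}\frac{\Delta_i}{D_i}\log\frac{\Delta_i}{\eta}\;+\;56\,T\eta\log L\;+\;\frac{C\,T\eta}{(1-r^*)^2}.\tag{4}$$

*Proof.* See Appendix C. □

**Theorem 2.** *Fix $T$, a number $M\ge1$ and an instance with $r^*<1$. Suppose that an algorithm has regret at most $MT\eta'L'$ on every instance that differs from the given one in at most one arm, where $\eta'$ and $L'$ are computed for that instance. Then on the given instance*

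$$R_T\ge\Phi_T-C\,T\eta\log\frac{2ML}{1-r^*}.$$

*If the given instance is Bernoulli, the hypothesis is needed only for Bernoulli instances.*

*Proof.* See Appendix D. □

**Remark 1.** Let $\omega=1-v_*/(T\eta)$ be the share of the sum (2) carried by the arms other than $*$. Appendix E shows that

$$\Phi_T\ge\tfrac12\gamma\omega\,T\eta\,(L-2),\tag{5}$$

and that $\omega\ge1/3$ for every Bernoulli instance. By (3), Theorem 2 applies to PoolUCB itself. Hence, for $L\ge3$,

$$\Big|\frac{R_T}{\Phi_T}-1\Big|\le C\,\frac{\log L+\gamma^{-2}}{\gamma\,\omega\,L}.$$

Take any sequence of instances and horizons with $L\to\infty$ and with $\gamma,\omega$ bounded away from zero. Then PoolUCB has regret $(1+o(1))\Phi_T$, and no algorithm with $\log M=o(L)$ does better to first order. No other relation between $K$, $T$ and the gaps is required.

**Remark 2.** A lower bound on a single instance needs some hypothesis, since an algorithm may always pull the arm that happens to be optimal. Ours is mild. A guarantee of UCB-V form, $\Delta_i\mathbb E[N_i]\le M_0(1+\sigma_i^2/\Delta_i)\log T$, implies it with $M=1+2M_0\log T$. Theorem 2 and (5) also show that saving a fixed fraction of $\Phi_T$ forces $M$ to be exponentially large in $L$, for fixed $\gamma$ and $\omega$.

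**Corollary 1.** *Partition $A$ into clusters $J$ in any way, and let $d_J=\min_{i\in J}\max(\Delta_i,\Delta)$. PoolUCB, which is not told the partition, satisfies*

$$R_T\le C\sum_J\min\Big\{\sqrt{|J|T},\ \frac{|J|}{d_J}\,\ell\Big(\frac{Td_J^2}{|J|}\Big)\Big\}.$$

*In particular, for any $b\ge0$, if $k_b$ arms other than $*$ have gap at most $b$, then*

$$R_T\le C\sum_{i:\Delta_i>b}\frac{\ell(T\Delta_i^2)}{\Delta_i}+C\sqrt{k_bT}.\tag{6}$$

*Proof.* See Appendix E. □

**Remark 3.** A single cluster gives both bounds of MOSS. With a unique optimal arm, $b=0$ in (6) gives the rate of UCB-Improved. Appendix E checks that (6) is at most a universal multiple of the bound in Theorem 1 of ClusUCB, for every value of its parameter $\rho_s\in(0,1]$ and every $b\in[\sqrt{5/T},1]$.

**Remark 4.** For a fixed instance with a unique optimal arm, $T\eta$ converges and $L\sim\log T$. Then (4) reads $\sum_i(\Delta_i/D_i)\log T+O(\log\log T)$. In this special case Honda and Takemura (2015) and Garivier et al. (2022) have a better, negative, second-order term. Our gain is in the leading term when the instance varies with $T$.

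**Remark 5.** The proof of Theorem 1 has two steps. Proposition 1 bounds how far the index of the optimal arm falls below $r^*$. Proposition 2 examines each arm of $A^+$ at its last pull. Summing over arms gives the theorem.

**Proposition 1.** *Let $Z$ be the largest value of $(r^*-U_*)_+$ during the run, with $Z=0$ if $T=K$. Let $z=u_*/(16L_*)$. Then $\mathbb E(Z-z)_+\le C\eta$.*

The proof is in Appendix B.

**Proposition 2.** *There are random variables $B_i\ge0$, $i\in A^+$, with $\sum_i\mathbb E B_i\le CT\eta$ and $\Delta_iN_i\le C(v_iL_i+B_i)$. If $r^*<1$, then also*

$$\Delta_i\,\mathbb E[N_i]\le\frac{\Delta_i}{D_i}\,f\Big(\frac{\Delta_i}\eta\Big)+\frac{C}{\gamma^2}\,\mathbb E B_i .$$

The proof is in Appendix C.

## 5 Worked examples

We report no simulations. Both examples are consequences of Theorems 1 and 2.

**One good arm among equal arms.** This is the case emphasized in ClusUCB. Take $K-1$ Bernoulli arms of mean $r$ and one of mean $r+\Delta\le1/2$. Let $d=\mathrm{kl}(r,r+\Delta)$ and suppose that $Td/K\to\infty$. By Lemma 1(i) below, $T\eta$ is of order $K\Delta/d$. So PoolUCB has

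$$R_T=\frac{(K-1)\Delta}{d}\Big(\log\frac{Td}{K}+O\Big(\log\log\frac{Td}{K}\Big)\Big),$$

uniformly in $r$, $\Delta$ and $K$.

For $r=1/4$, $K=\lceil T^{1/2}\rceil$ and $\Delta=T^{-1/8}$, this is asymptotically one quarter of the Lai–Robbins expression. Its order is $T^{5/8}\log T$, while the ClusUCB bound is at least of order $T^{7/8}$. The condition $T\ge K(9/\Delta)^{12}$ of KL-UCB-switch fails here.

**Two groups of arms.** Take Bernoulli arms with $r^*=1/2$, of which $\lceil T^{1/2}\rceil$ have gap $1/4$ and $\lceil T^{1/4}\rceil$ have gap $T^{-1/4}$. Then $\eta$ is of order $T^{-1/2}$, and

$$R_T\sim\frac18\Big(1+\frac1{\mathrm{kl}(1/4,1/2)}\Big)\sqrt T\log T .$$

Both groups contribute to the leading term. The logarithmic factor of the second group is $\frac14\log T$. For that group, $\log(T\Delta_i^2)$ equals $\frac12\log T$ and $\log(T\Delta_i^2/K)$ is bounded.

## 6 Conclusions and future work

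The Burnetas–Katehakis formula remains exact to first order for many arms and small gaps once $\log T$ is replaced by $\log(\Delta_i/\eta)$, and one index algorithm attains it. The relative error is small when $L$ is large, $r^*$ is bounded away from one, and the optimal arm does not dominate the sum (2). Outside this range (3) still holds, but we do not claim a sharp constant. We have not optimized the constants in the remainder, so we make no claim about performance at short horizons. Removing the knowledge of $T$ is left open.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410(19), 2009.

P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

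P. Auer and R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 61, 2010.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. arXiv:1204.5721, 2012.

A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 17(2), 1996.

O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*, 41(3), 2013.

ClusUCB. *Improved Regret Bounds with Clustered UCB*. Manuscript.

A. Garivier, H. Hadiji, P. Ménard and G. Stoltz. KL-UCB-switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 23, 2022.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44(2), 2019.

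J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 16, 2015.

T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15(3), 1987.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore. Optimally confident UCB: improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 19, 2018.

P. Ménard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. arXiv:1702.07211, 2017.

H. Qin, K.-S. Jun and C. Zhang. Achieving adaptivity and optimality for multi-armed bandits using exponential Kullback–Leibler Maillard sampling. arXiv:2502.14379, 2025.

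A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the AMS*, 58, 1952.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25, 1933.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. arXiv:2010.09686, 2020.

# Appendix

## A Appendix A: Auxiliary lemmas

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. We also use that, for $X\in[0,1]$ with mean $r$ and variance $\sigma^2$,

$$\mathbb E e^{\lambda(X-r)}\le e^{\lambda^2\sigma^2}\qquad(|\lambda|\le1).\tag{7}$$

This follows from $e^y\le1+y+y^2$ for $y\le1$.

**Lemma 1.** *Let $\nu$ have mean $r$ and variance $\sigma^2$, and let $r<x<1$. Put $d=x-r$, $\alpha=1-x$ and $D=D(\nu,x)$. Let $\theta$ attain the maximum in (1), and let $F(X)=1+\theta(x-X)/\alpha$, which lies in $[0,1/\alpha]$. Then:*

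*(i) $\frac\alpha2(1+\sigma^2/d)\le d/D\le4(1+\sigma^2/d)$.*

*(ii) $\theta d\le2D$.*

*(iii) For $0\le x'\le x$ and $X\in[0,1]$, we have $1+\theta\frac{x'-X}{1-x'}\ge F(X)\,e^{-\theta(x-x')/\alpha^2}$.*

*(iv) Some distribution $Q$ on $[0,1]$ has mean $x$, variance at most $4(\sigma^2+d)$ and $\mathrm{KL}(\nu,Q)=D$. If $\nu$ is Bernoulli, so is $Q$.*

*Proof.* (i) Let $\lambda=d/(2(\sigma^2+d))\le1/2$ and use the value $\lambda\alpha$ in (1). Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,

$$D\ge\lambda d-\lambda^2(\sigma^2+d^2)\ge\lambda d/2 .$$

This is the right inequality. It also shows that $\theta>0$.

For $0<y\le1/\alpha$ we have $\log y\le(y-1)-\alpha(y-1)^2/2$. Indeed, the right side minus the left vanishes at $1$ and has derivative $(y-1)(1/y-\alpha)$. With $\lambda=\theta/\alpha$ this gives $D\le\lambda d-\alpha\lambda^2\sigma^2/2$. Hence $D\le d/\alpha$ and $D\sigma^2\le d^2/(2\alpha)$, which imply the left inequality.

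(ii) We first recall the optimality condition of Honda and Takemura (2010):

$$\mathbb E_\nu[1/F]\le1,\quad\text{with equality if }\theta<1.\tag{8}$$

The concave objective in (1) has derivative $(1-\mathbb E_\nu[1/F_{\theta'}])/\theta'$ at $\theta'\in(0,1)$, where $F_{\theta'}$ is $F$ with $\theta'$ in place of $\theta$. The derivative vanishes at an interior maximum. If $\theta=1$ it is nonnegative throughout, and Fatou's lemma gives (8).

Let $\beta=\alpha/2$. For $0<y\le1/\alpha$,

$$\log y\ge(1-\beta)(1-1/y)+\beta(y-1).$$

Here the difference vanishes at $1$ and has derivative $(y-1)(1-\beta(1+y))/y^2$, with $\beta(1+y)\le1$. Put $y=F$ and take expectations. By (8), $D\ge\beta\theta d/\alpha=\theta d/2$.

(iii) Assume $F(X)>0$, and let

$$\kappa=\frac{\theta(1-X)}{\alpha(1-\theta)+\theta(1-X)},\qquad p=\frac{\alpha}{1-x'}.$$

Then $0\le\kappa\le\min(1,\theta/\alpha)$ and $p\ge e^{-(x-x')/\alpha}$. The left side of (iii) equals $F(X)(1-\kappa+\kappa p)$, which is at least $F(X)p^\kappa$.

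(iv) Let $Q$ have density $1/F$ with respect to $\nu$, plus an atom of mass $1-\mathbb E_\nu[1/F]$ at $1$. By (8), the atom is present only if $\theta=1$, and then $F(1)=0$. So $d\nu=F\,dQ$ in all cases, and $\mathrm{KL}(\nu,Q)=D$. From $\mathbb E_QF=1$ we see that $Q$ has mean $x$. Moreover,

$$(\theta/\alpha)^2\,\mathrm{Var}(Q)=\mathbb E_QF^2-1=\mathbb E_\nu F-1=\theta d/\alpha .$$

Since $D\le\theta d/\alpha$, we get $\mathrm{Var}(Q)\le d^2/D\le4(\sigma^2+d)$. □

The next lemma uses betting martingales (see Waudby-Smith and Ramdas, 2020) and the classical device of taking square roots of likelihood ratios.

**Lemma 2.** *Let $\hat\nu_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $r<1$. For all integers $N\ge1$ and all $y\ge1$,*

$$\mathbb P\big(\exists n\in[N,2N]:\ nD(\hat\nu_n,r)\ge y\big)\le Cy^2e^{-y}.$$

*Proof.* We may assume $y\ge2$. Let $\xi_k=(r-X_k)/(1-r)$ and $M_n(\theta)=\prod_{k\le n}(1+\theta\xi_k)$. Each $M_n(\theta)$ is a nonnegative martingale with mean one. The function $\theta\mapsto\log M_n(\theta)$ is concave, vanishes at $0$, and has maximum $nD(\hat\nu_n,r)$.

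The function $\rho(\theta)=1-\mathbb E\sqrt{1+\theta\xi_1}$ is continuous, convex and nonnegative, with $\rho(0)=0$. Let $\theta_0$ be the largest $\theta\in[0,1]$ with $N\rho(\theta)\le y$. Suppose that $\log M_n(\theta)\ge y$ for some $\theta$ and some $n\in[N,2N]$.

**Case a: $\theta>\theta_0$.** Then $N\rho(\theta_0)=y$, and $M_n(\theta_0)\ge1$ by concavity. So the martingale $\sqrt{M_n(\theta_0)}\,(1-\rho(\theta_0))^{-n}$ reaches $e^y$. This has probability at most $e^{-y}$.

**Case b: $\theta\le\theta_0$.** Let $\theta_k=(1-1/y)^k\theta_0$ for $k\ge0$. Some $\theta_k$ lies in $[(1-1/y)\theta,\theta]$, and concavity gives $\log M_n(\theta_k)\ge y-1$. The process $(\sqrt{M_n(\theta_k)}-1)^2$ is a submartingale. Its mean at time $2N$ is

$$2-2(1-\rho(\theta_k))^{2N}\le4N\rho(\theta_k)\le4y(1-1/y)^k .$$

Doob's inequality and a sum over $k$ bound the probability of this case by $4y^2/(e^{(y-1)/2}-1)^2\le Cy^2e^{-y}$. □

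**Lemma 3.** *At every timestep after the first $K$, every arm satisfies*

$$n_i(U_i-\hat r_i)\le4f_i+2\sqrt{f_iV_i}.\tag{9}$$

*For each $i\ne*$ there is a variable $\Xi_i\ge0$, depending only on $(X_{i,k})_{k\ge1}$, with $\mathbb E\,\Xi_i\le9v_i$, such that at every sample size $n$ and for every $\varphi\ge1$,*

$$n|\hat r_i-r_i|\le\Xi_i+nu_i/4,\tag{10}$$

$$4\varphi+2\sqrt{\varphi V_i}\le16\varphi v_i+\Xi_i+nu_i/8.\tag{11}$$

*Proof.* Let $\hat r_i<x<U_i$ and $y=n_i(x-\hat r_i)$. Lemma 1(i), applied to $\hat\nu_i$, gives $y^2\le4f_i(y+V_i)$. Solving for $y$ and letting $x\uparrow U_i$ gives (9).

Define

$$\Xi_i=\sup_{n\ge0}\Big\{\Big|\sum_{k\le n}(X_{i,k}-r_i)\Big|-\frac{nu_i}4\Big\}+\sup_{n\ge0}\Big\{\sum_{k\le n}(X_{i,k}-r_i)^2-2n\sigma_i^2\Big\}.$$

By Ville's inequality, a random walk whose step $\xi$ satisfies $\mathbb Ee^{\lambda\xi}\le1$ has expected supremum at most $1/\lambda$. For the steps $\pm(X-r_i)-u_i/4$, (7) allows $1/\lambda=\max(1,4\sigma_i^2/u_i)\le4v_i$. For the step $(X-r_i)^2-2\sigma_i^2$ we may take $\lambda=1$, since $e^y\le1+2y$ on $[0,1]$. Hence $\mathbb E\,\Xi_i\le9v_i$.

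Inequality (10) is immediate. Also $V_i\le\Xi_i+2n\sigma_i^2$, so

$$2\sqrt{\varphi V_i}\le2\sqrt{\varphi\,\Xi_i}+2\sqrt{2\varphi n\sigma_i^2}\le\varphi+\Xi_i+\frac{nu_i}8+\frac{16\varphi\sigma_i^2}{u_i}.$$

This gives (11). □

For $i\in A^+$ we have $u_i\le2\Delta_i$. By (9) and (10), whenever such an arm has $U_i\ge r^*-\zeta$,

$$\tfrac12n_i\Delta_i\le n_i\zeta+\Xi_i+4f_i+2\sqrt{f_iV_i}.\tag{12}$$

## B Appendix B: Proof of Proposition 1

If $r^*=1$, then $U_*=1$ throughout and $Z=0$. So assume $r^*<1$. If $Z>0$, let $t_0$ be the first timestep at which $U_*<r^*$.

### B.1 The weights before $t_0$

Every arm selected before $t_0$ has index at least $r^*$ when selected.

**Case a: $i\in A^+$.** Apply (12) with $\zeta=0$ and (11) with $\varphi=f_i$. They give $n_i\Delta_i/4\le16f_iv_i+2\Xi_i$. Using (11) again,

$$2f_i\big(1+\sqrt{V_i/f_i}\big)\le16f_iv_i+\Xi_i+n_i\Delta_i/4\le32f_iv_i+3\Xi_i .$$

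So $q_i\le16v_i+2\Xi_i$ at the start of timestep $t_0$.

**Case b: $i\notin A^+$ and $i\ne*$.** Here $u_i\le2\eta$. By (11) with $\varphi=1$, we have $q_i\le8v_i+\Xi_i/2+N_i\eta/8$ throughout.

Summing the two cases, at the start of timestep $t_0$,

$$\sum_{j\ne*}q_j\le Y:=17T\eta+2\sum_{j\ne*}\Xi_j .$$

We have $Y\ge1$ and $\mathbb EY\le35T\eta$. The variable $Y$ is independent of the rewards of arm $*$, and we condition on it until the end of this appendix.

### B.2 Dyadic blocks

Write $\sigma=\sigma_*$, and let $\hat\nu_n,\hat r_n,V_n,s_n$ be the statistics of the first $n$ rewards of arm $*$. For $N\in\{1,2,4,\dots\}$ define

$$E_N=\Big\{\exists n\in[N,2N):\ nD(\hat\nu_n,r^*)>f\Big(\frac{Ts_n}{n(s_n+Y)}\Big)\Big\},\qquad H_N=\sup_{n\ge N}(r^*-\hat r_n)_+ .$$

If arm $*$ has $n\in[N,2N)$ samples at $t_0$, then $E_N$ occurs by B.1. Its index never falls below its empirical mean, so $Z\le H_N$. Therefore

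$$(Z-z)_+\le\sum_N(H_N-z)_+\mathbf 1_{E_N}.\tag{13}$$

Put

$$\bar s=1+\sigma\sqrt N,\qquad w_N=\frac{\bar s}N,\qquad b_N=\frac{Tw_N}{\bar s+Y},\qquad \ell_N=\ell(b_N).$$

*The tail of $H_N$.* Take $\lambda=1/\bar s$ in (7), so that $\lambda w_N=1/N$ and $\lambda^2\sigma^2\le1/N$. If $r^*-\hat r_n>xw_N$ for some $n\ge N$ and $x\ge1$, the supermartingale $\exp(\lambda n(r^*-\hat r_n)-n\lambda^2\sigma^2)$ exceeds $e^{x-1}$. Hence

$$\mathbb P(H_N>xw_N)\le e^{1-x}.\tag{14}$$

*A lower bound on $s_n$.* Since $V_n=\min_c\sum_{k\le n}(X_{*,k}-c)^2$, it is nondecreasing in $n$, and

$$V_N\ge\sum_{k\le N/2}\tfrac12(X_{*,2k}-X_{*,2k-1})^2 .$$

The summands are independent, lie in $[0,1/2]$ and have mean $\sigma^2$. On that interval $e^{-y}\le1-3y/4$. So $\mathbb Ee^{-V_N}\le e^{-N\sigma^2/4}$ for $N\ge2$.

By Markov's inequality, $N\sigma^2\le4V_N+8\ell_N$ with probability at least $1-e^{-2\ell_N}$. For $N=1$ this always holds. On this event, $s_n\ge\bar s/(4\sqrt{\ell_N})$ for all $n\ge N$.

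*The probability of $E_N$.* The map $s\mapsto s/(s+Y)$ is increasing. So on the event just described, the threshold in $E_N$ is at least

$$y:=f\big(b_N/(8\sqrt{\ell_N})\big).$$

Now $\ell(b_N/(8\sqrt{\ell_N}))\ge\max\{1,\ \ell_N-\log(8\sqrt{\ell_N})\}\ge\ell_N/7$. Thus $e^{-y}\le C\ell_N^{-13/2}e^{-\ell_N}$, while $1\le y\le8\ell_N$. Lemma 2 gives

$$\mathbb P(E_N)\le e^{-2\ell_N}+Cy^2e^{-y}\le C\ell_N^{-4}e^{-\ell_N}.$$

Split according to whether $H_N\le2\ell_Nw_N$, and use (14). For $k\in\{1,3\}$,

$$\mathbb E[H_N^k\mathbf 1_{E_N}]\le C(\ell_Nw_N)^k\big(\mathbb P(E_N)+e^{-2\ell_N}\big)\le Cw_N^k\,\ell_N^{k-4}e^{-\ell_N}.\tag{15}$$

### B.3 Summing the blocks

**Case a: $\bar s\le2Y$.** Let $w=3Y/T$, so that $b_N\ge w_N/w$. By (15) with $k=1$, the block contributes at most

$$C\,\frac{\min(w_N,w)}{\ell(w_N/w)^3}$$

to the expectation of (13). Since $w_{2N}\le w_N/\sqrt2$, the blocks with $w_N\le w$ are bounded by a geometric series. Those with $w_N>w$ are bounded by $Cw\sum_{j\ge1}j^{-3}$. The total is at most $CY/T$.

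**Case b: $\bar s>2Y$.** Then $\sigma\sqrt N>1$, so $w_N\le2\sigma/\sqrt N$. Also $b_N\ge T/(2N)$, so $e^{-\ell_N}\le2N/T$. Put $m_N=|\log(Nz^2/\sigma^2)|$. Since $(H_N-z)_+\le\min(H_N,H_N^3/z^2)$, inequality (15) bounds the contribution of the block by

$$\frac{C}{T\,\ell(T/(2N))}\min\Big\{\sigma\sqrt N,\ \frac{\sigma^3}{z^2\sqrt N}\Big\}\le\frac{C\sigma^2}{Tz}\cdot\frac{(1+m_N)\,e^{-m_N/2}}{\ell(Tz^2/(2\sigma^2))}.$$

The sum of $(1+m_N)e^{-m_N/2}$ over dyadic $N$ is at most $C$. By (2), $\sigma^2\le T\eta u_*$, so

$$\frac{Tz^2}{2\sigma^2}\ge\frac{e^{L_*-1}}{512L_*^2}\qquad\text{and hence}\qquad\ell\Big(\frac{Tz^2}{2\sigma^2}\Big)\ge\frac{L_*}C .$$

These blocks therefore contribute at most $C\sigma^2/(Tu_*)\le C\eta$ in total.

Adding the two cases and averaging over $Y$ gives $\mathbb E(Z-z)_+\le C\eta$. □

## C Appendix C: Proofs of Proposition 2 and Theorem 1

### C.1 The variables $B_i$

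Let $i\in A^+$ and $n=N_i-1$. If $n\ge1$, the symbols $\hat r_i,V_i,s_i,S_i,f_i,U_i$ now denote their values at the timestep of the last pull of $i$. At that timestep the arm has $n$ samples, and $U_i\ge U_*\ge r^*-Z$. Put

$$p_i=1+\sqrt{V_i/f_i},\qquad g_i=8\Big(\log\frac{T\eta}{S_i}\Big)_+ .$$

If $n=0$, put $p_i=g_i=0$. Define

$$B_i=v_i+\Xi_i+p_ig_i+N_i(Z-z)_+ .$$

Order the arms of $A^+$ with $N_i\ge2$ by the times of their last pulls. We have $s_i\ge p_i$, and $q_j\ge p_j$ after the last pull of $j$. So $S_i$ is at least the sum of $p_j$ over the arms up to and including $i$. Comparing the sum with an integral,

$$\sum_ip_ig_i\le8\int_0^{T\eta}\log\frac{T\eta}{y}\,dy=8T\eta .$$

With (2), Lemma 3 and Proposition 1, this gives $\sum_i\mathbb EB_i\le CT\eta$.

### C.2 The bound up to a constant

The map $u\mapsto u/(1+\log(u/\eta))$ is nondecreasing on $[\eta,\infty)$, and $u_*\le u_i\le2\Delta_i$. Hence

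$$z\le\frac{\Delta_i}{8L_i}.\tag{16}$$

Let $\varphi_i=f(\Delta_i/\eta)$, so that $1\le\varphi_i\le8L_i$. Suppose that $n\ge1$.

**Case a: $s_i>n\Delta_i$.** By (11) with $\varphi=1$, we have $n\Delta_i<8v_i+\Xi_i/2+n\Delta_i/8$. Therefore

$$n\Delta_i\le10v_i+\Xi_i.\tag{17}$$

**Case b: $s_i\le n\Delta_i$.** Then $Ts_i/(nS_i)\le(\Delta_i/\eta)(T\eta/S_i)$. Since $f(yy')\le f(y)+8(\log y')_+$,

$$f_i\le\varphi_i+g_i.\tag{18}$$

If $f_i>\varphi_i$, then $\sqrt{f_i}-\sqrt{\varphi_i}\le g_i/\sqrt{f_i}$. So, whether or not $f_i>\varphi_i$,

$$4f_i+2\sqrt{f_iV_i}\le4\varphi_i+2\sqrt{\varphi_iV_i}+4p_ig_i .$$

Insert this into (12) with $\zeta=Z$, and apply (11) with $\varphi=\varphi_i$:

$$n\Delta_i/4\le nZ+16\varphi_iv_i+2\Xi_i+4p_ig_i .$$

By (16), $nZ\le n\Delta_i/8+N_i(Z-z)_+$, and the first term can be moved to the left side.

The last pull itself costs $\Delta_i\le1\le v_i$. So in both cases, and also when $n=0$,

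$$\Delta_iN_i\le C(v_iL_i+B_i).\tag{19}$$

By (16), (19) and $v_i\le B_i$, we also obtain

$$N_iZ\le\frac{\Delta_iN_i}{8L_i}+N_i(Z-z)_+\le CB_i.\tag{20}$$

### C.3 The sharp bound

Let $r^*<1$. Apply Lemma 1 to $\nu_i$ at $x=r^*$, and call the resulting objects $\theta_i$ and $F_i$. Put $c_i=\Delta_i/D_i$. Parts (i) and (ii) give

$$c_i\le8v_i,\qquad c_i\theta_i\le2 .$$

Let $G_m=\sum_{k\le m}\log F_i(X_{i,k})$. Its increments have mean $D_i$ and are at most $\log(1/\gamma)$. Each pull is decided before its reward is seen, so the tower rule gives $\mathbb EG_{N_i}=D_i\mathbb E[N_i]$. With $n=N_i-1$ as before,

$$\Delta_i\mathbb E[N_i]\le\mathbb E[c_iG_n]+8v_i/\gamma .$$

It remains to prove that

$$c_iG_n\le c_i\varphi_i+CB_i/\gamma^2.\tag{21}$$

This is trivial for $n=0$. For $n\ge1$, the inequality $\log y\le y-1$ gives

$$c_iG_n\le\frac2\gamma\,n(r^*-\hat r_i)_+.\tag{22}$$

**Case a: $s_i>n\Delta_i$.** By (10) and (17), $n(r^*-\hat r_i)_+\le\frac32n\Delta_i+\Xi_i\le CB_i$. So (22) implies (21).

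**Case b: $s_i\le n\Delta_i$.** Since $0\le r^*-Z\le U_i$, we have $nD(\hat\nu_i,r^*-Z)\le f_i$. Lemma 1(iii) then gives $G_n\le f_i+n\theta_iZ/\gamma^2$, and so

$$c_iG_n\le c_if_i+2nZ/\gamma^2 .$$

On the other hand, (9) gives $n(r^*-\hat r_i)\le nZ+4p_if_i$. By (22),

$$c_iG_n\le8p_if_i/\gamma+2nZ/\gamma^2 .$$

Take the smaller of these two bounds and use (18):

$$c_iG_n\le\min\Big\{c_i,\frac{8p_i}\gamma\Big\}(\varphi_i+g_i)+\frac{2nZ}{\gamma^2}\le c_i\varphi_i+\frac{8p_ig_i}\gamma+\frac{2nZ}{\gamma^2}.$$

Now (20) gives (21). This proves Proposition 2. □

### C.4 Proof of Theorem 1

The arms outside $A^+$ contribute at most $T\eta$ to the regret. Summing (19) over $A^+$ and taking expectations gives (3).

For $i\in A^+$ we have $\varphi_i\le\log(\Delta_i/\eta)+1+7\log L_i$. The weights $v_i/(T\eta)$, $i\in A$, sum to one. So $c_i\le8v_i$ and Jensen's inequality give

$$\sum_{i\in A^+}c_i\varphi_i\le\Phi_T+8T\eta\,(1+7\log L).$$

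Summing the second bound of Proposition 2 now gives (4). □

## D Appendix D: Proof of Theorem 2

We use inequalities (6) and (11) of Garivier et al. (2019), in the following form. If two instances differ only in that $\nu_i$ is replaced by $Q$, then every event $E$ determined by the run satisfies

$$\mathbb E[N_i]\,\mathrm{KL}(\nu_i,Q)\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2,\tag{23}$$

where primes refer to the modified instance. As in that paper, the modified arm is only slightly better than $r^*$. The additional step here is a uniform bound on $T\eta'L'$.

Fix $i\in A^+$. Put $m=\log(\Delta_i/\eta)$ and $\Lambda_i=M(L+L_i)/\gamma\ge2$, so that $m\le L_i\le\Lambda_i$. We claim that

$$D_i\,\mathbb E[N_i]\ge m-C\log\Lambda_i.\tag{24}$$

We may assume $m\ge5\log\Lambda_i$, since otherwise the claim is trivial.

### D.1 The modified instance

Let $\kappa=\gamma^2/(8L_i)$, $\varepsilon=\kappa\Delta_i$ and $x=r^*+\varepsilon$. Then $1-x\ge\gamma/2$. Also $1/\kappa\le8\Lambda_i^2\le e^m$, so $\varepsilon\ge\eta$.

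Replace $\nu_i$ by the distribution $Q$ of Lemma 1(iv) at this $x$. Lemma 1(iii) with $x'=r^*$, followed by Lemma 1(ii), gives

$$D_i\ge D(\nu_i,x)-\frac{4\theta\varepsilon}{\gamma^2}\ge\Big(1-\frac1{L_i}\Big)\mathrm{KL}(\nu_i,Q).\tag{25}$$

In the modified instance arm $i$ is optimal, each $j\ne i$ has gap $\Delta_j+\varepsilon$, and $\Delta'=\varepsilon$. The weights satisfy $v_j'\le9v_j/\kappa$ for every $j$:

- For $j\notin\{i,*\}$, we have $u_j'\ge\Delta_j+\varepsilon\ge u_j$, so $v_j'\le v_j$.
- For $j=*$, we have $u_*'\ge\kappa\Delta_i\ge\kappa u_*/2$, so $v_*'\le2v_*/\kappa$.
- For $j=i$, we have $v_i'\le1+(4\sigma_i^2+8\Delta_i)/(\kappa\Delta_i)\le9v_i/\kappa$.

Also $\max(\Delta_j',\Delta')\le\Delta_j+\Delta_i$, which gives $L_j'\le L_j+L_i+(\log(\eta/\eta'))_+$. Using $\sum_jv_j'=T\eta'$,

$$T\eta'L'\le\frac9\kappa T\eta(L+L_i)+T\eta'\Big(\log\frac\eta{\eta'}\Big)_+\le\frac{10}\kappa T\eta(L+L_i).$$

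### D.2 Change of measure

Let $E=\{N_i\le T/2\}$. The regret is at least $\varepsilon T\,\mathbb P'(E)/2$ on the modified instance, and at least $\Delta_iT\,\mathbb P(E^c)/2$ on the given one. By the hypothesis,

$$\mathbb P'(E)\le\frac{20M(L+L_i)}{\kappa^2}e^{-m}\le1280\Lambda_i^5e^{-m},\qquad\mathbb P(E^c)\le2\Lambda_ie^{-m}.$$

In particular $m\,\mathbb P(E^c)\le2\Lambda_i^{-3}\le1$. So (23) gives

$$\mathbb E[N_i]\,\mathrm{KL}(\nu_i,Q)\ge m-1-\log(2560\Lambda_i^5).$$

Together with (25) and $m\le L_i$, this proves (24).

Multiply (24) by $\Delta_i/D_i\le8v_i$ and sum over $A^+$. By Jensen's inequality,

$$R_T\ge\Phi_T-C\sum_{i\in A}v_i\log\frac{M(L+L_i)}\gamma\ge\Phi_T-CT\eta\log\frac{2ML}\gamma .\qquad\square$$

## E Appendix E: Consequences

### E.1 The claims in Remark 1

For $i\in A^+$, Lemma 1(i) gives $\Delta_i/D_i\ge\gamma v_i/2$, and $\log(\Delta_i/\eta)\ge(L_i-2)_+$. Every other arm $i\ne*$ has $L_i<2$. Hence

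$$\Phi_T\ge\frac\gamma2\sum_{i\ne*}v_i(L_i-2).$$

Since $L_*$ is the smallest of the $L_i$, their weighted average over $i\ne*$ is at least $L$. This proves (5).

For Bernoulli arms, let $j\ne*$ have gap $\Delta$. Then $u_j=u_*$ and $\sigma_*^2\le\sigma_j^2+\Delta$. So $v_*\le v_j+1\le2v_j$, and $\omega\ge1/3$.

### E.2 Proof of Corollary 1

Since $T\ge K$ and $\sigma_i^2\le1/4$, (2) gives $\eta\le1+1/(4\eta)$. So $\eta\le5/4$ and $v_iu_i\le3$.

For a cluster $J$ let $W=\sum_{i\in J}v_i\le T\eta$. By Jensen's inequality,

$$\sum_{i\in J}v_iL_i\le W\Big(1+\log\frac{3|J|}{W\eta}\Big)\le W\Big(1+\log\frac{3|J|T}{W^2}\Big).$$

Because $1+2\log y\le2y$, this is at most $2\sqrt{3|J|T}$. If $d_J>0$, then $W\le W_0:=3|J|/d_J$, and the same expression equals

$$W\Big(1+\log\frac{Td_J^2}{3|J|}\Big)+2W\log\frac{W_0}W\le2W_0\,\ell\Big(\frac{Td_J^2}{|J|}\Big).$$

Summing over the clusters and using (3) proves the first bound.

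For (6), make each arm with $\Delta_i>b$ a singleton and put the remaining arms in one cluster. If $k_b\ge1$, that cluster has at most $2k_b$ arms. If $k_b=0$, it is $\{*\}$, and its term equals that of an arm with gap $\Delta$. □

### E.3 Comparison with Theorem 1 of ClusUCB

Write $\rho=\rho_s$ and let $\sqrt{5/T}\le b\le1$.

For an arm with $\Delta_i\ge b$, put $y=T\Delta_i^2\ge5$ and $\tau=\rho\log(T\Delta_i^4/(16\rho^2))$. Its summand in that theorem, multiplied by $\Delta_i$, is at least

$$32\big(\Delta_i^{-2}+\log\Delta_i^2\big)+32\log\frac y{16}+\big(4ye^{-\tau}+32\tau\big).$$

The first term is at least $32$. The last is at least $32+32\log(y/8)$, by minimizing over $\tau$. The total is at least $64\log y-92\ge\ell(y)$. This covers the sum in (6).

For each sub-optimal arm with $\Delta_i\le b$, that theorem has a term $h(\Delta_i)+h(b)$, where

$$h(y)=8(2\rho)^{2\rho}\,T^{1-\rho}y^{1-4\rho}.$$

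The function $h$ is monotone, and $h(y)\ge1/y$ on $[T^{-1/2},1]$. Suppose $k_b\ge1$, and let $x=\sqrt{k_b/T}$.

If some gap lies in $[x,b]$, the term $T\max_{i:\Delta_i\le b}\Delta_i$ of that theorem is at least $\sqrt{k_bT}$. Otherwise $\min(x,b)\in[\Delta_i,b]$ for each of the $k_b$ arms. Each then has $h(\Delta_i)+h(b)\ge1/x$, and these terms sum to at least $\sqrt{k_bT}$. The remaining terms of that theorem are nonnegative.

## F Appendix F: Summary of bounds

Remainder terms are omitted.

| Algorithm | Main term of the regret bound | Sharp leading constant |
|---|---|---|
| UCB1 | $C\sum_i(\log T)/\Delta_i$ | No |
| UCB-Improved | $C\sum_i\ell(T\Delta_i^2)/\Delta_i$ | No |
| MOSS | $C\min\{\sqrt{KT},\ (K/\Delta)\,\ell(T\Delta^2/K)\}$ | No |
| ClusUCB, as stated with $\rho_s=1$ | $\sum_i\big(64\log(T\Delta_i^4/16)/\Delta_i+96/\Delta_i^3\big)$ | No |
| Lattimore (2018), Gaussian rewards | $C\sum_i\ell(T\Delta_i^2/K_i)/\Delta_i$, with $K_i=\sum_j\min(1,\Delta_i/\Delta_j)$ | For a fixed instance, in a separate asymptotic bound |
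| KL-UCB-switch | $\sum_i(\Delta_i/D_i)\log T$ | For a fixed instance |
| PoolUCB | $\sum_{i:\Delta_i>\eta}(\Delta_i/D_i)\log(\Delta_i/\eta)$ | Uniformly in $K$ and the gaps, as in Remark 1 |
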